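# The complexity of computing local saddle points of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing local saddle points of an integer polynomial of degree $d$ in $N$ variables, with no genericity assumption. Over arbitrary polynomial equality constraints there are at most $(2d)^N$ strict local saddle points. We give a deterministic algorithm that finds all of them, each with a valid radius, in $d^{O(N)}$ bit operations times a polynomial in the coefficient size. It needs neither a constraint qualification nor a finite critical set. Without strictness the exponent changes. Assuming the Exponential Time Hypothesis, for every $d\ge4$ it takes $d^{\Omega(N^2)}$ bit operations to decide whether an unconstrained polynomial has a local saddle point, or even a local minimizer. This matches the $d^{O(N^2)}$ bound given by quantifier elimination.

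**Keywords** Local saddle point · Polynomial optimization · Linking · Quantifier elimination · Exponential Time Hypothesis

**Mathematics Subject Classification** 90C23 · 90C47 · 90C60 · 14P10

## 1 Introduction

Consider a polynomial $f(x,y)$ on $X\times Y\subseteq\mathbb R^n\times\mathbb R^m$, to be minimized in $x$ and maximized in $y$. Problems of this kind arise in zero-sum games, robust optimization and adversarial learning. When $f$ is not convex-concave, a standard solution concept is the following [1, 25]. Write $B(x^*,\tau):=\{x:\|x-x^*\|^2\le\tau\}$.

**Definition 1.1** A point $(x^*,y^*)\in X\times Y$ is a *local saddle point* of $f$ if, for some $\tau>0$,
$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*)\tag{1.1}$$
for all $x\in X\cap B(x^*,\tau)$ and $y\in Y\cap B(y^*,\tau)$. It is *strict* if $\tau$ can be chosen so that the two inequalities are strict for $y\ne y^*$ and $x\ne x^*$ respectively. Such a $\tau$ is called a *valid radius*.

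Nie [21] computed local minimum values by semidefinite relaxations, and Nie, Yang and Zhou [22] computed global saddle points. Zhao and Zhou [25] combined second-order optimality conditions with Lasserre's hierarchy to compute local saddle points. Their termination result assumes that these conditions have finitely many solutions. They left open how to recognize degenerate local saddle points in general, how to choose $\tau$, and how to treat constraints. Jing, Tang, Zhao and Zhou [15] have since treated constrained games under constraint qualifications and a finiteness assumption. Generic zero-sum games are studied in [19].

For minimization alone, symbolic algorithms are known under regularity conditions [4, 13], and a test radius can be computed at an isolated critical point [11]. For the closely related problem of finding the isolated real points of a hypersurface, [16] gives an algorithm and outlines a route to complexity $d^{O(n)}$.

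In the other direction, it is NP-hard to test local minimality [20] and to decide whether a quartic has a local minimizer [3]. Finding stationary points of constrained quadratic min-max problems is PPAD-hard [6]. The doubly exponential lower bound of [8] for quantifier elimination needs an unbounded number of alternations.

These results leave a gap. In $N:=n+m$ variables and degree $d$, the optimality equations can be solved in time $d^{O(N)}$. To our knowledge, the best bound for local saddle points of arbitrary polynomials, strict or not, is the $d^{O(N^2)}$ of quantifier elimination [5, 24]. We show that strictness decides which exponent is correct.

Throughout, $f$ has degree at most $d\ge2$, and
$$X=\{x:p(x)=0\},\qquad Y=\{y:q(y)=0\},$$
where $p,q$ are nonnegative polynomials of degree at most $2d$. Any system of equality constraints of degree at most $d$ takes this form after summing squares. The unconstrained case is $p=q=0$. The coefficients of $f,p,q$ are integers of at most $L$ bits.

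**Theorem 1.2** *Let $f,X,Y$ be as above.*

(i) *There are at most $(2d)^N$ strict local saddle points, and at most $(d-1)^N$ in the unconstrained case.*

(ii) *A deterministic algorithm computes all of them exactly, with their values in increasing order and a valid radius for each, in $d^{O(N)}L^{O(1)}$ bit operations.*

Each inequality constraint adds one to $N$ in the constrained count and in the cost of finding the points (Remark 3.6).

The second result assumes the Exponential Time Hypothesis (ETH), recalled in Sect. 2.2.

**Theorem 1.3** *Assume ETH. There is a constant $c>0$ such that, for every $C>0$, no deterministic algorithm decides whether $f$ has a local saddle point over $\mathbb R^n\times\mathbb R^m$ within any of the following bounds on bit operations:*

(i) *$O(d^{cN^2}L^C)$, for one fixed $d\ge4$ and all $N$;*

(ii) *$O(d^{cN^2}L^C)$, for one fixed $N$ that is large enough in terms of $C$, and all $d$;*

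(iii) *$O(d^{csN}L^C)$, for fixed $d\ge4$ and $s\ge2$ and all $N$, given that the real critical set of $f$ has dimension $s$.*

*The same holds for deciding whether a polynomial in $N$ variables has a local minimizer.*

All three bounds are optimal up to the constant $c$, and (i) fails for $d=3$ (Sect. 4.4). One can decide whether a polynomial is bounded below by a given rational number in time $d^{O(N)}L^{O(1)}$. So, under ETH, the existence of a local minimizer is strictly harder to decide than this global question.

Theorem 1.2 does not follow from the usual perturbation argument. A strict local minimizer survives small perturbations because it minimizes over a ball. Condition (1.1) only controls $f$ on two slices, and a strict local saddle point can lie on a curve of critical points (Example 5.1). We use a linking argument, in the manner of Rabinowitz's saddle point theorem and of local linking [18, 23], to show that a *critical value* survives. The first-order change of this value under linear perturbations determines the point.

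For Theorem 1.3 we store about $N\log d$ bits in each of about $N$ real coordinates. A descent direction reads three of these bits and exhibits a violated clause. Storing many bits in one number is classical in lower bounds for logical theories [9], and addressing clauses by tuples of selectors is used for Boolean formulas in [10].

Section 2 collects the tools. Section 3 proves Theorem 1.2. Section 4 proves Theorem 1.3 and the matching upper bounds. Examples are given in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $z=(x,y)\in\mathbb R^N$ and $\xi(a):=(1,a,\dots,a^{N-1})^{\mathrm T}$. Logarithms are to base 2. The *size* of a polynomial is the bit length of its dense representation.

A real number field $\mathbb K$ is given by the minimal polynomial of a generator and an isolating interval. Its elements are rational polynomials in the generator. We use the standard fact that the following take polynomial time [5, 17]: arithmetic, comparison and rational approximation in $\mathbb K$; determinants and squarefree parts for polynomials in a bounded number of variables; and isolating and adjoining a real root of a univariate polynomial.

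### 2.2 Quantifier elimination and ETH

We need the case of one quantifier block in Renegar's theorems [24, Part I, Theorems 1.1 and 1.2].

**Theorem 2.1** *Consider a formula with one block of $\nu$ quantified variables and $\ell$ free variables. Suppose it involves $k$ integer polynomials of degree at most $d$ with $L$-bit coefficients, and its Boolean part has length $k^{O(1)}$. In $(kd)^{O((\ell+1)\nu)}L^{O(1)}$ bit operations one can decide it if $\ell=0$, and otherwise compute an equivalent disjunction of conjunctions of sign conditions. Each conjunction involves $(kd)^{O(\nu)}$ polynomials, of degree $(kd)^{O(\nu)}$, with coefficients of $(L+\ell)(kd)^{O(\nu)}$ bits.*

By the sparsification lemma [14], ETH is equivalent to the following statement: for some $\delta_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\delta_0M})$.

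### 2.3 Limits of critical values

The next lemma is a form of a well-known deformation technique [5, 7, 12].

**Lemma 2.2** *Let $\theta$ be a tuple of at most two parameters. Let $A\in\mathbb K[\theta,\lambda,z_1,\dots,z_\nu]$ have degree less than $D\ge2$ in $z$, and put*
$$G:=A+\lambda^{-1}(z_1^D+\dots+z_\nu^D).$$
*In time polynomial in $D^\nu$ and the sizes of $\mathbb K$ and $A$, one can compute a nonzero $P\in\mathbb K[\theta,V]$ with the following property. If $\theta$ is real and $V$ is a finite limit of critical values of $G$ in $z$ along a sequence $\lambda\to\infty$, then $P(\theta,V)=0$.*

*Proof* At a critical point, $z_i^{D-1}=-\lambda\,\partial_iA/D$, and the right side has degree at most $D-2$ in $z$. Let $\mu(z)$ be the vector of monomials whose exponents are all at most $D-2$. Working in order of increasing degree, use these relations to express each monomial of degree at most $(\nu+1)D$ in the entries of $\mu$. This gives a square matrix $W(\theta,\lambda)$ such that $\lambda G\,\mu=W\mu$ at every critical point.

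One entry of $\mu$ equals 1, so $\lambda G$ is an eigenvalue of $W$. Hence all critical values are roots of the nonzero polynomial $\det(\lambda VI-W)$. Let $P$ be its leading coefficient in $\lambda$. Dividing by the leading power of $\lambda$ and passing to the limit gives $P(\theta,V)=0$.

For the cost, treat the generator of $\mathbb K$ as one more parameter while computing $W$. There are $D^{O(\nu)}$ monomials to rewrite. Each use of a relation lowers the degree, so the recursion has depth at most $(\nu+1)D$. The degrees in the parameters and the bit sizes therefore stay polynomially bounded. □

## 3 Computation of strict local saddle points

### 3.1 A necessary condition

We first give the linking lemma in the form we need.

**Lemma 3.1** *Let $G$ be smooth on $\mathbb R^N$, with $\|\nabla G(z)\|\to\infty$ as $\|z\|\to\infty$. Let $B_x,B_y$ be closed balls centered at $x^*,y^*$, and let $\alpha<\beta$. Suppose that*
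$$\begin{aligned}G(\cdot,y^*)&>\alpha\ \text{ on }B_x,& G(\cdot,y^*)&>\beta\ \text{ on }\partial B_x,\\ G(x^*,\cdot)&<\beta\ \text{ on }B_y,& G(x^*,\cdot)&<\alpha\ \text{ on }\partial B_y.\end{aligned}$$
*Then $G$ has a critical value in $[\alpha,\beta]$.*

*Proof* Suppose not. The set $\{\|\nabla G\|\le1\}$ is compact, so there is $\gamma>0$ with $\|\nabla G\|\ge\gamma$ wherever $\alpha-\gamma\le G\le\beta+\gamma$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[\alpha,\beta]$ and is supported in $(\alpha-\gamma,\beta+\gamma)$. The field $-\chi(G)\nabla G/\|\nabla G\|^2$ is smooth and bounded, so it has a global flow $\Phi_t$. This flow does not increase $G$, and $\Phi_{\beta-\alpha}$ maps $\{G\le\beta\}$ into $\{G\le\alpha\}$.

On $B_x\times B_y$ consider
$$H_t(x,y):=(x,y^*)-\Phi_t(x^*,y),\qquad0\le t\le\beta-\alpha.$$
If $x\in\partial B_x$, then $G(x,y^*)>\beta>G(\Phi_t(x^*,y))$. If $y\in\partial B_y$ or $t=\beta-\alpha$, then $G(x,y^*)>\alpha\ge G(\Phi_t(x^*,y))$. So $H_t$ never vanishes on the boundary, and $H_{\beta-\alpha}$ vanishes nowhere. But $H_0(x,y)=(x-x^*,y^*-y)$ has Brouwer degree $(-1)^m$. This contradicts the homotopy invariance of the degree. □

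For $\xi\in\mathbb R^N$ and $\varepsilon,\lambda>0$, define
$$G_{\varepsilon,\lambda}(z):=f(z)+\varepsilon\,\xi^{\mathrm T}z+\lambda\big(p(x)-q(y)\big)+\lambda^{-1}\sum_{i=1}^Nz_i^D.\tag{3.1}$$
Here $D=2d+1$. In the unconstrained case we also allow $D=d$.

For all large $\lambda$, the degree-$D$ part of (3.1) has no nonzero complex critical point. This is clear when $D=2d+1$. When $D=d$, let $f_d$ be the degree-$d$ part of $f$. The resultant of the partial derivatives of $\lambda f_d+\sum z_i^d$ is a polynomial in $\lambda$ that is nonzero at $\lambda=0$, so it has finitely many roots.

Consequently, for large $\lambda$, we have $\|\nabla G_{\varepsilon,\lambda}\|\to\infty$ at infinity. By Bézout's theorem, $G_{\varepsilon,\lambda}$ then has at most $(D-1)^N$ critical points.

**Proposition 3.2** *Let $z^*$ be a strict local saddle point, and let $\xi\in\mathbb R^N$ and $\kappa>0$. For every sufficiently small $\varepsilon>0$, and all $\lambda$ sufficiently large in terms of $\varepsilon$, the polynomial $G_{\varepsilon,\lambda}$ has a real critical value within $\kappa\varepsilon$ of*
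$$c_\varepsilon:=f(z^*)+\varepsilon\,\xi^{\mathrm T}z^*.$$

*Proof* Let $B_x,B_y$ be the balls given by a valid radius. Write $\xi=(\xi_x,\xi_y)$ and put
$$g(x):=f(x,y^*)-f(z^*)+\varepsilon\,\xi_x^{\mathrm T}(x-x^*).$$
Choose a smaller open ball $U\subset B_x$ about $x^*$ on which $|\xi_x^{\mathrm T}(x-x^*)|<\kappa$. On $X\cap U$ we have $g>-\kappa\varepsilon$. On the compact set $(X\cap B_x)\setminus U$, the function $f(\cdot,y^*)-f(z^*)$ has a positive lower bound. So $g>\kappa\varepsilon$ there once $\varepsilon$ is small.

Fix such an $\varepsilon$. Then $p$ is positive on the compact sets $\{x\in B_x:g\le-\kappa\varepsilon\}$ and $\{x\in\partial B_x:g\le\kappa\varepsilon\}$. Hence, for some $\lambda_1>0$,
$$g+\lambda_1p>-\kappa\varepsilon\ \text{ on }B_x,\qquad g+\lambda_1p>\kappa\varepsilon\ \text{ on }\partial B_x.$$
By compactness these inequalities hold with a positive margin, and the margin persists for $\lambda\ge\lambda_1$.

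Now $q(y^*)=0$, and the last term of (3.1) tends to zero uniformly on $B_x\times\{y^*\}$. So for large $\lambda$ the first two hypotheses of Lemma 3.1 hold with $\alpha=c_\varepsilon-\kappa\varepsilon$ and $\beta=c_\varepsilon+\kappa\varepsilon$. The other two follow by the same argument in $y$. □

*Proof of Theorem 1.2(i)* Take any $K$ distinct strict local saddle points $z^1,\dots,z^K$. Choose $\xi$ so that the numbers $\xi^{\mathrm T}z^j$ are distinct, and let $\kappa$ be less than half of their smallest gap. For small $\varepsilon$, the $K$ intervals given by Proposition 3.2 are disjoint. For large $\lambda$, each contains a critical value of the same polynomial $G_{\varepsilon,\lambda}$. Hence $K\le(D-1)^N$. □

### 3.2 A finite set of candidates

Proposition 3.2 holds for every $\xi$, so we may move $\xi$ along the curve $\xi(a)$.

**Proposition 3.3** *In $d^{O(N)}L^{O(1)}$ bit operations one can compute a list of $d^{O(N)}$ points, each given over a real number field, that contains every strict local saddle point.*

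*Proof* Apply Lemma 2.2 to (3.1) with $D=2d+1$, $\xi=\xi(a)$ and $\theta=(a,\varepsilon)$. Divide the result by the largest power of $\varepsilon$ that divides it. We obtain $P\in\mathbb Q[a,\varepsilon,V]$ with $P(a,0,V)\not\equiv0$. Let $h(V)$ be a nonzero coefficient of $P(a,0,V)$, viewed as a polynomial in $a$.

For each real root $c$ of $h$, write
$$P(a,\varepsilon,c+\varepsilon T)=\varepsilon^{j}P_c(a,T)+\text{higher powers of }\varepsilon,\qquad P_c\not\equiv0.\tag{3.2}$$

Let $z^*$ be a strict local saddle point and put $c=f(z^*)$. Fix $a\in\mathbb R$ and $\kappa>0$. Let $\lambda\to\infty$ along a subsequence in Proposition 3.2. For every small $\varepsilon>0$ this gives a number $T_\varepsilon$ with
$$P(a,\varepsilon,c+\varepsilon T_\varepsilon)=0,\qquad|T_\varepsilon-\xi(a)^{\mathrm T}z^*|\le\kappa.$$
Letting $\varepsilon\to0$ shows that $P(a,0,c)=0$. Since $a$ is arbitrary, $h(c)=0$. Next divide (3.2) by $\varepsilon^j$, let $\varepsilon\to0$ along a subsequence on which $T_\varepsilon$ converges, and then let $\kappa\to0$. The result is
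$$P_c\big(a,\ z_1^*+z_2^*a+\dots+z_N^*a^{N-1}\big)=0\quad\text{for all }a\in\mathbb R.\tag{3.3}$$

It remains to recover $z^*$ from (3.3). For each real root $c$ of $h$, let $S$ be the squarefree part of $P_c$ in $\mathbb Q(c)[a,T]$. Discard $c$ if $S$ does not involve $T$. Otherwise, take the least integer $a_0\ge0$ at which the leading coefficient and the discriminant of $S$ in $T$ are both nonzero.

Each real root $T_0$ of $S(a_0,\cdot)$ extends to a unique analytic solution $T(a)$ of $S(a,T)=0$ near $a_0$. Compute its Taylor polynomial of degree $N-1$ at $a_0$, expand it in powers of $a$, and add the coefficient vector to the list. By (3.3), the root $T_0=\xi(a_0)^{\mathrm T}z^*$ produces $z^*$.

For the cost, note that the $i$-th derivative of $T(a)$ is $W_i/S_T^{2i-1}$, where subscripts on $S$ denote partial derivatives and
$$W_1=-S_a,\qquad W_{i+1}=S_T\,\partial W_i-(2i-1)W_i\,\partial S_T,\qquad\partial:=S_T\partial_a-S_a\partial_T.$$
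The size of $W_i$ is polynomial in $i$ and the size of $S$. So all steps take time polynomial in $N$ and the size of $P$, and each candidate lies over $\mathbb Q(c,T_0)$. Both $h$ and $S(a_0,\cdot)$ have degree at most $(2d)^N$, which bounds the length of the list. □

### 3.3 The choice of the radius

**Proposition 3.4** *Let $z^*\in X\times Y$ be given over a real number field $\mathbb K$. In time polynomial in $d^N$, $L$ and the sizes of $\mathbb K$ and $z^*$, one can decide whether $z^*$ is a strict local saddle point. If it is, one can also compute a valid rational radius in that time.*

*Proof* We treat the inequality for $x$; the one for $y$ is symmetric. For $r\in[0,1]$ and a new scalar variable $w$, put
$$\Psi_r(x,w):=\big(f(x,y^*)-f(z^*)+w^2\big)^2+p(x)+\big(\|x-x^*\|^2-r\big)^2,\qquad\psi(r):=\min\Psi_r.$$
We have $\Psi_r(x^*,0)=r^2\le1$. All the sets $\{\Psi_r\le1\}$ lie in one closed ball $\Omega$ about the origin, whose integer radius can be computed from the coefficients. So the minimum is attained and $\psi$ is continuous. Moreover, $\psi(r)=0$ exactly when some $x\in X$ with $\|x-x^*\|^2=r$ has $f(x,y^*)\le f(z^*)$.

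Take $D=2d+2$. The minimum of $\Psi_r+\lambda^{-1}(\sum x_i^D+w^D)$ is a critical value, and it tends to $\psi(r)$ as $\lambda\to\infty$. Apply Lemma 2.2 with parameter $r$, and remove all factors $V$ from the result. This gives $R\in\mathbb K[r,V]$ with $R(r,0)\not\equiv0$ and
$$R(r,\psi(r))=0\quad\text{whenever }\psi(r)>0.\tag{3.4}$$

Compute a rational $\tau\in(0,1]$ such that $R(r,0)\ne0$ for all $r\in(0,\tau]$. The zeros of $\psi$ form a closed subset of $(0,\tau]$. This subset is also open: if a zero $r_0$ were a limit of points where $\psi>0$, then (3.4) would give $R(r_0,0)=0$. Therefore $\psi$ is either identically zero or everywhere positive on $(0,\tau]$. In the first case $z^*$ is not a strict local saddle point. In the second, the strict inequality for $x$ holds with radius $\tau$.

To distinguish the cases, compute a rational $\gamma>0$ such that $R(\tau,\cdot)$ has no root in $[0,\gamma]$. By (3.4), either $\psi(\tau)=0$ or $\psi(\tau)>\gamma$. Round the coefficients of $\Psi_\tau$ to obtain a rational polynomial $\widetilde\Psi$ within $\gamma/4$ of it on $\Omega$. Then $\psi(\tau)=0$ if and only if $\widetilde\Psi\le\gamma/2$ somewhere on $\Omega$. Theorem 2.1 decides this. Cauchy's root bounds supply $\tau$ and $\gamma$ of polynomial bit size, so the cost is as claimed. □

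### 3.4 An algorithm

**Algorithm 3.5** The input is $f,p,q$.

**Step 1** Compute $P(a,\varepsilon,V)$ and $h(V)$ as in Proposition 3.3.

**Step 2** For each real root $c$ of $h$, compute $P_c$ and the candidates it gives. Keep those candidates $z=(x,y)$ with $p(x)=q(y)=0$ and $f(z)=c$.

**Step 3** Apply the test of Proposition 3.4 to each remaining candidate.

**Step 4** Output the accepted points with their radii, in increasing order of $c$.

Propositions 3.3 and 3.4 show that the algorithm is correct and takes $d^{O(N)}L^{O(1)}$ bit operations. This proves Theorem 1.2(ii).

**Remark 3.6** Suppose there are also $k$ inequality constraints of degree at most $d$, each involving only $x$ or only $y$. Replace each $g\ge0$ by $g=\sigma^2$, with a new variable $\sigma$ belonging to the same player. The lift $\sigma=\sqrt g$ is continuous, and every feasible point has finitely many lifts. So a point is a strict local saddle point exactly when its nonnegative lift is one. There are thus at most $(2d)^{N+k}$ such points, and they can be found in $d^{O(N+k)}L^{O(1)}$ bit operations.

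## 4 Complexity of general local saddle points

Theorem 1.3 follows from an unconditional reduction.

**Theorem 4.1** *Let $d\ge4$, $s\ge2$ and $n\ge20s$. Let $\varphi$ be a 3-CNF formula with $M\le10^{-3}sn\log d$ clauses. In time $(nd)^{O(1)}$ one can list the terms of an integer polynomial $F$, of degree at most $d$ in $n$ variables, such that*

(i) *the real critical points of $F$ form a linear subspace of dimension $s$;*

(ii) *$F$ has a local minimizer if and only if $\varphi$ is satisfiable.*

### 4.1 Equations that exhibit a violated clause

Let $\beta\ge1$ be the largest integer with $4(2^\beta-1)\le d$, and put
$$e:=2^\beta-1,\qquad k:=\lfloor n/20\rfloor,\qquad\ell:=k\beta.$$
Then $e$ is odd, $s\le k$ and $\ell\le ke$. Also $\log d<\beta+3\le4\beta$, so
$$(s-1)\ell\ge\frac{sn\log d}{320}\ge3M.$$
We can therefore label the variables of $\varphi$ by distinct pairs $(i,j)$ with $1\le i<s$ and $1\le j\le\ell$. We can also label the clauses by distinct pairs in $\{1,\dots,ke\}^2$.

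A vector $U\in\{0,\dots,2^\ell-1\}^{s-1}$ encodes the assignment in which variable $(i,j)$ is the bit of $U_i$ of weight $2^{j-1}$. For a clause $C$ and $\nu\in\{1,2,3\}$, let $(i(C,\nu),j(C,\nu))$ be the variable of its $\nu$-th literal. Let $\theta(C,\nu)\in\{0,1\}$ be the value of that variable that makes the literal false.

Call $0,\dots,e$ the *digits*. For a block of variables $\alpha\in\mathbb R^k$, Lagrange interpolation gives two families of rational polynomials. Each member has degree at most $e$ and involves a single coordinate of $\alpha$.

- $I_1(\alpha),\dots,I_{ke}(\alpha)$ are, on digit vectors, the indicators of the events $\alpha_i=h$, for $1\le i\le k$ and $1\le h\le e$.
- $b_1(\alpha),\dots,b_\ell(\alpha)$ are, on digit vectors, the bits of $\alpha_1,\dots,\alpha_k$.

On digit vectors all of these take values in $\{0,1\}$. Every standard unit vector occurs as $I(\alpha)$, and every vector in $\{0,1\}^\ell$ occurs as $b(\alpha)$.

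Take eleven blocks $\alpha,\alpha',\rho_\nu,\kappa_\nu,\gamma_\nu$ and six scalars $r_\nu,\bar r_\nu$, where $\nu=1,2,3$. For the clause $C$ with label $(a,a')$, put $J_C:=I_a(\alpha)I_{a'}(\alpha')$. The first equations select a clause and locate its literals:
$$\begin{aligned}
\sum_CJ_C&=1,\\
I_i(\rho_\nu)&=\sum_{C:\,i(C,\nu)=i}J_C\qquad(1\le i<s),\\
I_j(\kappa_\nu)&=\sum_{C:\,j(C,\nu)=j}J_C\qquad(1\le j\le\ell),\\
\sum_{j=1}^\ell I_j(\kappa_\nu)\,b_j(\gamma_\nu)&=\sum_C\theta(C,\nu)\,J_C.
\end{aligned}\tag{4.1}$$
The next ones restrict the ranges. Here $\zeta$ runs over all coordinates of the eleven blocks:
$$\zeta^{e-1}\prod_{h=0}^e(\zeta-h)=0,\qquad r_\nu^{2e}+\bar r_\nu^{2e}=1.\tag{4.2}$$
The last ones read three coordinates of a real vector $u\in\mathbb R^{s-1}$:
$$2\sum_{i=1}^{s-1}I_i(\rho_\nu)\,u_i-\sum_{j=1}^\ell2^j\,b_j(\gamma_\nu)-1=r_\nu^e.\tag{4.3}$$

Let $w$ consist of the $11k+6$ variables in the blocks and scalars, together with a new variable $t$. The *residual* of an equation is the difference of its two sides.

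Use $t$ to homogenize the residuals of (4.1) and (4.2) to degree $2e$, and let $Q_1(w)$ be the sum of their squares. Homogenize the residuals of (4.3) to degree $e$ in $w$, and let $Q_2(u,w)$ be the sum of their squares. Then $Q_1$ and $Q_2$ are homogeneous in $w$, of degrees $4e$ and $2e$, and $Q_2$ has degree at most 2 in $u$. From (4.2),
$$t=0\ \text{ and }\ Q_1(w)=0\quad\Longrightarrow\quad w=0.\tag{4.4}$$

From the coefficients, compute an integer $\Lambda\ge1$ such that all residuals of (4.1)–(4.3) are $\Lambda$-Lipschitz in the maximum norm on $[-e-1,e+1]^{11k+6}$, for every $u\in[0,2^\ell]^{s-1}$. Put $\delta:=(10\Lambda)^{-2e}\le1/100$. Both numbers have $(nd)^{O(1)}$ bits.

**Lemma 4.2**

(i) *If $\varphi$ is unsatisfiable, then for each $u\in[0,2^\ell]^{s-1}$ there is a $w$ with $t=1$ and $Q_1=Q_2=0$.*

(ii) *If $U$ encodes a satisfying assignment and $|u_i-U_i-\frac12|\le\frac14$ for all $i$, then $Q_1+Q_2>\delta^2$ for every $w$ with $t=1$.*

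*Proof* (i) Choose an encoding $U$ with $U_i\le u_i\le U_i+1$ for all $i$, and a clause $C$ that it violates. Choose digit vectors as follows:

- $I(\alpha)$ and $I(\alpha')$ are the unit vectors at the two entries of the label of $C$;
- $I(\rho_\nu)$ and $I(\kappa_\nu)$ are the unit vectors at $i(C,\nu)$ and $j(C,\nu)$;
- $b(\gamma_\nu)$ lists the bits of $U_{i(C,\nu)}$.

Then (4.1) and the first part of (4.2) hold. With $i=i(C,\nu)$, the left side of (4.3) is $2(u_i-U_i)-1\in[-1,1]$. Since $e$ is odd, we can solve for $r_\nu\in[-1,1]$ and then for $\bar r_\nu$.

(ii) Suppose instead that $Q_1+Q_2\le\delta^2$. Then every residual has absolute value at most $\delta$. Each of the $2e$ linear factors in the first equation of (4.2) is, in absolute value, at least the distance from $\zeta$ to the digits. So every $\zeta$ is within $1/(10\Lambda)$ of a digit. Also $|r_\nu|^e,|\bar r_\nu|^e\le1.01$.

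Round every $\zeta$ to the nearest digit. All residuals are now at most $0.11$ in absolute value. Those of (4.1) are integers, so they vanish. In particular, exactly one clause $C$ has $J_C=1$.

Fix $\nu$, and put $i=i(C,\nu)$ and $U'=\sum_j2^{j-1}b_j(\gamma_\nu)$. Equation (4.3) gives $|2(u_i-U')-1|\le1.12$. By assumption, $|2(u_i-U_i)-1|\le0.5$. Hence $|U'-U_i|<1$, and so $U'=U_i$. The last two lines of (4.1) now say that the $\nu$-th literal of $C$ is false under $U$. This holds for all three literals, which contradicts the choice of $U$. □

### 4.2 Proof of Theorem 4.1

Add variables $v,\sigma,\omega_1,\dots,\omega_{s-1}$, put $\eta:=\delta^2/4$, and define
$$F:=Q_1(w)+Q_2(u,w)+\eta\big[(v-t^{2e})^2+\sigma v^2-2t^{4e}\big]+\sum_{i=1}^{s-1}u_i(2^\ell-u_i)\,\omega_i^2.\tag{4.5}$$
This polynomial has degree at most $4e\le d$, and it has $2s+11k+7\le n$ variables. Its number of terms and its coefficient sizes are $(nd)^{O(1)}$, and it can be written down in that time. At the end we clear denominators and add the squares of the unused variables. Neither change affects (i) or (ii), so we work with (4.5).

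*The critical set.* At a critical point, $\partial_\sigma F=0$ gives $v=0$, and then $\partial_vF=0$ gives $t=0$. Euler's identity now reads
$$0=w^{\mathrm T}\nabla_wF=4eQ_1+2eQ_2.$$
So $Q_1=0$, and $w=0$ by (4.4). The remaining equations are
$$(2^\ell-2u_i)\,\omega_i^2=0,\qquad u_i(2^\ell-u_i)\,\omega_i=0,$$
and they force $\omega=0$.

Conversely, every term of $F$ has degree at least 2 in $(w,v,\omega)$. The critical set is therefore the subspace $w=0$, $v=0$, $\omega=0$. Its coordinates are $(u,\sigma)$, so it has dimension $s$. The polynomial $F$ vanishes on it.

*The unsatisfiable case.* Take any critical point. If some $u_i\notin[0,2^\ell]$, a small change in $\omega_i$ makes $F$ negative. Otherwise, let $\bar w$ be given by Lemma 4.2(i). Set $w=\lambda\bar w$ and keep the other variables fixed. Then $F=-\eta\lambda^{4e}<0$ for all $\lambda\ne0$. So $F$ has no local minimizer.

*The satisfiable case.* Let $U$ encode a satisfying assignment, and consider the region
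$$|u_i-U_i-\tfrac12|\le\tfrac14\ \ (1\le i<s),\qquad|\sigma|\le\tfrac12,\qquad|t|\le1.\tag{4.6}$$
There $u_i(2^\ell-u_i)>0$, and
$$(v-t^{2e})^2+\sigma v^2\ge\tfrac12(v-2t^{2e})^2-t^{4e}.$$
If $t\ne0$, homogeneity and Lemma 4.2(ii) give
$$Q_1+Q_2=t^{4e}Q_1(w/t)+t^{2e}Q_2(u,w/t)\ge t^{4e}\delta^2=4\eta t^{4e}.$$
Hence $F\ge\eta t^{4e}>0$. If $t=0$, then
$$F\ge Q_1+\tfrac12\eta v^2+\sum_iu_i(2^\ell-u_i)\,\omega_i^2.$$
Together with (4.4), this shows that $F>0$ on the region (4.6), except on the critical subspace. The critical point with $u_i=U_i+\frac12$ and $\sigma=0$ is therefore a local minimizer. □

### 4.3 Lower bounds

*Proof of Theorem 1.3* Let $f(x,y):=F(x)-y^2$, so that $N=n+1$. Then $f$ has a local saddle point exactly when $F$ has a local minimizer, and the two critical sets have the same dimension. We have $L=(Nd)^{O(1)}$, and writing $f$ densely costs $d^{O(N)}$. Let $\varphi$ have $M$ clauses. The implied constants in the exponents below are absolute.

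(i) Take $s=2+\lfloor\sqrt{50M/\log d}\rfloor$ and $n=20s$. Theorem 4.1 applies, and $N^2\log d=O(M+\log d)$. For fixed $d$, the supposed algorithm would decide $\varphi$ in time $2^{O(cM)+o(M)}$.

(ii) Given $N\ge41$, take $n=N-1$, $s=\lfloor n/20\rfloor$ and $\log d=2+\lceil1000M/(sn)\rceil$. The total time would be $2^{O((c+1/N+C/N^2)M)}$, up to a factor depending only on $N$ and $C$.

(iii) Take $n=20s+\lceil1000M/(s\log d)\rceil$. For fixed $s$ and $d$, the total time would be $2^{O(cM)+o(M)}$. Here we use that the dense size of $f$ is polynomial in $N$ when $d$ is fixed.

Each case contradicts ETH when $c$ is a small enough multiple of $\delta_0$, and in (ii) when $N$ is also large enough. Using $F$ in place of $f$ gives the statement for local minimizers. □

The construction also shows that compact constraints do not remove the difficulty, and that Theorem 1.2 depends on the game being zero-sum. A *strict local Nash equilibrium* is a point where each player's strategy is a strict local minimizer of that player's cost, the other strategy being fixed.

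**Corollary 4.3** *Under ETH, the lower bound of Theorem 1.3(i) also holds, after decreasing $c$, for deciding the existence of*

(a) *a local saddle point of a polynomial over a product of two compact boxes;*

(b) *a strict local Nash equilibrium of an unconstrained two-player game in which both players minimize the same polynomial.*

*Proof* (a) In (4.5), delete the variables $\omega_i$ and replace $\sigma v^2$ by $(\sigma-y)^2v^2$. Let $u\in[0,2^\ell]^{s-1}$, and let every other variable, including $y$, range over $[-1,1]$.

Suppose a local saddle point has $v\ne0$. Minimality in $\sigma$ gives $\sigma=y$, and then $y$ is not a local maximizer. So $v=0$, and stationarity in $v$ gives $t=0$. Shrinking $w$ is feasible, so $Q_1=0$ and $w=0$. The descent along $\lambda\bar w$ now excludes local saddle points when $\varphi$ is unsatisfiable.

When $\varphi$ is satisfiable, the point found in Sect. 4.2 is still a local minimizer for every $y$, and its value does not depend on $y$. It therefore gives a local saddle point.

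(b) Use the common cost $F(x)+\|(u,\sigma)-y\|^2$, with $y\in\mathbb R^s$. At a local equilibrium, $y=(u,\sigma)$ and $x$ is a critical point of $F$. The descent directions in Sect. 4.2 leave $(u,\sigma)$ fixed, so there is no local equilibrium when $\varphi$ is unsatisfiable. When $\varphi$ is satisfiable, $F$ is positive on (4.6) off the critical subspace, so the added term makes the local minimizer strict. □

### 4.4 Matching upper bounds

Part (i) of the next result is the known bound from quantifier elimination.

**Proposition 4.4**

(i) *The existence of a local saddle point over $X\times Y$ can be decided in $d^{O(N^2)}L^{O(1)}$ bit operations.*

(ii) *In the unconstrained case, suppose an integer $s\le\sqrt N$ is given that bounds the dimension of the real critical set. Then all local saddle point values can be computed in $d^{O((s+1)N)}L^{O(1)}$ bit operations.*

(iii) *For unconstrained cubics, existence can be decided in $N^{O(N)}L^{O(1)}$ bit operations.*

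*Proof* (i) Eliminate $(x,y)$ from (1.1) by Theorem 2.1, keeping $(z^*,\tau)$ free. Then test each resulting conjunction for a solution with $z^*\in X\times Y$ and $\tau>0$, again by Theorem 2.1.

(ii) Let $Z$ be the real critical set and let $z^*\in Z$. We claim that, for suitable reals $a_0,\dots,a_s$, the only $z\in Z$ with $\xi(a_i)^{\mathrm T}(z-z^*)=0$ for all $i$ is $z^*$.

To see this, partition $Z\setminus\{z^*\}$ into finitely many connected semialgebraic analytic manifolds, and pick a point in each. All but finitely many $a_0$ give a hyperplane that misses these points. Intersecting with such a hyperplane lowers the dimension. After $s+1$ such steps nothing is left.

The critical values are finite in number, and Theorem 2.1 lets us isolate them in rational intervals. The value in an interval $J$ is a local saddle point value if and only if there are reals $a_i,b_i$ and $\tau>0$ such that the set
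$$\{z\in Z:\ f(z)\in J,\ \ \xi(a_i)^{\mathrm T}z=b_i\ \ (0\le i\le s)\}$$
is nonempty and all its points satisfy (1.1) with this $\tau$.

Each of these two conditions has one quantifier block and $2s+3$ free variables. With $h=\lceil\sqrt N\rceil$, introduce quantified variables for the powers $a_i^j$ and $a_i^{hj}$, $1\le j\le h$, defined by quadratic equations. This adds $O(N)$ variables and makes the hyperplane equations cubic. After summing squares, each condition involves $O(1)$ polynomials of degree $O(d)$.

Theorem 2.1 turns each condition into $d^{O((s+1)N)}$ conjunctions, each with $d^{O(N)}$ polynomials of degree $d^{O(N)}$. Testing every pair of conjunctions for a common solution costs $d^{O((s+1)N)}L^{O(1)}$ in total.

(iii) Ahmadi and Zhang [2, Theorem 3.1] proved that a point is a local minimizer of a cubic if and only if three conditions hold: the gradient vanishes, the Hessian $H$ is positive semidefinite, and the gradient of the cubic homogeneous part vanishes on $\ker H$.

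Take $H=\nabla_x^2f(z)$ and write $\det(\lambda I+H)=\sum_je_j(z)\lambda^{n-j}$. Then $H$ is positive semidefinite of rank $r$ exactly when $e_1,\dots,e_r>0$ and $e_{r+1}=\dots=e_n=0$. In that case $\ker H$ is the image of $\sum_{j=0}^re_j(-H)^{r-j}$. The same applies to $-\nabla_y^2f$. So for each pair of ranks, the local saddle points are described by $N^{O(1)}$ sign conditions of degree $O(N)$ in $z$. Theorem 2.1 completes the proof. □

## 5 Examples

**Example 5.1** Let $f=(x-y)^3(x+y)$ on $\mathbb R\times\mathbb R$. The critical set is the line $x=y$, and the Hessian vanishes on it. So infinitely many points satisfy the second-order necessary conditions. The origin is a strict local saddle point, since $f(x,0)=x^4$ and $f(0,y)=-y^4$. There is no other local saddle point, since $f(t+h,t)=h^3(2t+h)$ changes sign at $h=0$ when $t\ne0$.

Now add $\varepsilon\big(\mu(x-y)+\nu(x+y)\big)$. For $\nu\ne0$ there is one real critical point, with value $-\mu\nu^{1/3}\varepsilon^{4/3}=o(\varepsilon)$. For $\nu=0\ne\mu$ there is none. So the last term of (3.1) is needed for Proposition 3.2 to hold in every direction.

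**Example 5.2** For $f=x^3-y^2$, the origin is the only critical point, and it satisfies the second-order necessary conditions. The verification problems (3.2) and (3.3) of [25] retain the stationarity equations, so the origin is their only feasible point and passes both. Yet it is not a local saddle point. Proposition 3.4 rejects it, because $x=-\sqrt r$ shows that $\psi\equiv0$.

**Example 5.3** Let $X=\{x_1^3=x_2^2\}$, $Y=\mathbb R$ and $f=x_1-y^2$. The origin is a strict local saddle point with no Lagrange multiplier. It is missed by methods based on the KKT equations, while Algorithm 3.5 finds it.

**Example 5.4** Let $h$ have degree $\lfloor d/2\rfloor$ and distinct real roots. Then $\sum_ih(x_i)^2-\sum_jh(y_j)^2$ has at least $\lfloor d/2\rfloor^N$ strict local saddle points. So for $d\ge4$, the exponents in Theorem 1.2 are optimal up to a constant factor.

**Example 5.5** For $n\ge2$, let
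$$f=(2x_1-1)^2+\sum_{i=1}^{n-2}(x_{i+1}-x_i^2)^2+x_{n-1}x_n^2-x_n^3-y^2.$$
The point with $x_i^*=2^{-2^{i-1}}$ for $i<n$ and $x_n^*=y^*=0$ is a strict local saddle point. Changing $x_n$ to $x_{n-1}^*$ gives the same value of $f$. Every valid radius is therefore less than $2^{-2^{n-1}}$. No fixed $\tau$ serves all quartics with small integer coefficients, and the radius can need exponentially many bits.

## 6 Conclusions and discussions

All strict local saddle points over polynomial equality constraints can be computed in time $d^{O(N)}L^{O(1)}$, however degenerate the data are. Under ETH and for $d\ge4$, deciding whether any local saddle point exists has exponent $\Theta(N^2)$, even without constraints.

The lower bound also limits semidefinite methods. A moment matrix of order $k$ in $O(N)$ variables has at most $(k+1)^{O(N)}$ rows. Suppose a deterministic method decides existence for all quartics, at a total bit cost polynomial in that size and in $L$. Under ETH, its order must then be at least $2^{c'N}$, for some $c'>0$, on some instances for infinitely many $N$.

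Some complexity hypothesis is to be expected in Theorem 1.3. For fixed $d$ the problem lies in PSPACE [24], so an unconditional superpolynomial bound would separate P from PSPACE.

Two questions remain. Algorithm 3.5 is symbolic and we have not implemented it; can Proposition 3.2 be turned into a practical semidefinite method? Can the bound for cubics be improved from $N^{O(N)}$ to $2^{O(N)}$?
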